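# Data Pooling without a Patient Model: Sample Size and Regret of Personalized Preventative Intervention

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hospital decides in which of $H$ epochs to follow up with each discharged patient in order to prevent a readmission. Chen, Shi and Pu (2022) showed how to pool data for this task when each patient class is a Markov decision process within a known distance of the historical population. We remove both assumptions. Each patient may have an arbitrary unobserved risk trajectory, provided that a follow-up never causes a readmission, and we compete with the best of $N$ arbitrary personalization rules. We obtain three results.

(i) With historical data alone, under the best randomization design, the sample size needed for accuracy $\varepsilon$ is $\exp(\Theta(\sqrt{H\log(1/\varepsilon)}))$ in the worst case, up to a factor $\log N$. Importance sampling needs order $2^H$.

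(ii) With online pooling, and follow-ups paid for when scheduled, the minimax regret over $T$ patients is, for $N\ge H^4$ and up to logarithmic factors,
$$\min\big\{T,\ (H\log N)^{1/3}T^{2/3},\ H^{3/4}\sqrt{T\log N}\big\}.$$

(iii) Polynomial guarantees become impossible if follow-ups can do harm, if each patient must receive the plan of one candidate rule, or if follow-ups cancelled by a readmission are refunded.

Both of our methods share only aggregate statistics.

## 1. Introduction

Calls and visits after a hospital discharge lower the risk of readmission, but they take staff time. Whom to contact, and when, must be learned from data, and a finely defined patient class supplies only a few dozen records.

Chen, Shi and Pu (2022), hereafter CSP, address this by mixing each class's estimates with historical aggregates. Their method needs no regression model. Its guarantee does require each class to be a Markov decision process (MDP), and it requires a known bound $\Delta$ on the distance from that MDP to the historical one. This paper asks what pooling can achieve with no model of the patients.

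### 1.1 Challenges

The first challenge is that a group of patients need not be an MDP, even when each member is. Suppose half of a class relapses in any week without a call and the other half never relapses. Without a call in week 2, the risk in that week is $1/2$ if everyone was called in week 1, and $0$ if nobody was. Pooled transition probabilities therefore depend on the policy that produced them, and more data does not remove this dependence.

The second challenge is the horizon. One can avoid a model by comparing decision rules directly. However, a randomized patient follows a given rule through all $H$ epochs with probability only $2^{-H}$. In general reinforcement learning (RL) this cost is unavoidable.

The third challenge is that historical records cannot be steered toward the plans that later look promising. CSP name this off-policy setting as an open direction.

### 1.2 Overview and Contributions

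**I. Pooling Historical Data.** We show that any follow-up plan can be evaluated from patients who missed only about $\sqrt H$ contacts. This reduces the exponent of the sample size from $H$ to $\sqrt{H\log(1/\varepsilon)}$. No randomization design and no learning method improves the order of that exponent (Theorem 1).

**II. Online Pooling and Regret Analysis.** We develop an algorithm in which the candidate rules vote on each epoch. Its regret is polynomial in $H$ and logarithmic in $N$ for every sequence of patients, even if no two are alike (Theorem 2). A lower bound matches it in $H$, $T$ and $\log N$, up to logarithmic factors (Theorem 3).

**III. Limits of Model-free Pooling.** Three natural changes to the online problem each rule out polynomial guarantees (Theorem 4).

**Implications.** Take all $2^H$ plans as the candidates and fix a small accuracy. A trial that randomizes each epoch with a fair coin needs $2^{\Theta(H)}$ patients. The best trial fixed in advance needs $e^{\Theta(\sqrt H)}$. Online pooling needs $\widetilde O(H^2)$. Thus, without a model, adapting the plans to incoming outcomes is worth more than any polynomial amount of historical data, even when $\Delta=0$.

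## 2. Literature Review

**Data Pooling for Small Samples.** Gupta and Kallus (2022) study pooling in one-stage optimization. Since CSP, learning from biased offline data has been studied for bandits (Cheung and Lyu 2024), tabular MDPs (Wu et al. 2026) and linear mixture MDPs (Zhang and Sinclair 2026). In these online settings, the target is a single bandit or MDP that is visited repeatedly.

**RL without a Model.** A heterogeneous population is a latent MDP. Known guarantees are exponential in the number of latent types (Kwon et al. 2021, 2024) or require separated types (Chen et al. 2024). We restrict neither their number nor their separation.

For an arbitrary policy class, importance sampling needs order $2^H\log N$ episodes (Kearns et al. 1999). Jia et al. (2023) discuss the matching lower bound and avoid it by restricting the class, as Nie et al. (2021) do for treatment timing. We leave the class unrestricted and use monotone treatment response in the sense of Manski (1997).

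**Polynomial Approximation.** Theorem 1 rests on approximate inclusion–exclusion (Linial and Nisan 1990, Kahn et al. 1996) and the degree bound of Buhrman et al. (1999). Pairing a polynomial estimator with moment-matched alternatives is a standard technique; see Wu and Yang (2019). Our contribution is to show that this degree governs off-policy learning under every design. Balkanski and Singer (2017) prove a related impossibility for minimizing general submodular functions from samples.

**Convex and Submodular Bandits.** Our online algorithm builds on four known ideas:

- Threshold rounding is due to Lovász (1983). Hazan and Kale (2012) used it to obtain regret $O(HT^{2/3})$ against fixed sets.
- Exponential weighting of rules follows Auer et al. (2002).
- The kernel loss estimate is due to Bubeck et al. (2017). Its Gaussian form, and the stability of the smoothed Hessian, appear in Lattimore and György (2023) and Fokkema et al. (2024).
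- Outlier removal by a determinant argument is due to Dunagan and Vempala (2004).

Bakhtiari et al. (2026) obtain regret $\widetilde O(H^{3/2}\sqrt T)$ for adversarial convex losses against a fixed action. Our comparators depend on patient features, and our exponent $3/4$ comes from restricting the kernel estimate to epochs whose vote is near the threshold. The instance behind Theorem 3 is in the spirit of the hidden-curvature lower bounds of Rajaraman and Han (2026).

## 3. Model Formulation

### 3.1 Patient Model

Let $H\ge3$ and $[H]=\{1,\dots,H\}$. A *plan* $a\in\{0,1\}^H$ is identified with the set of epochs in which the patient is contacted.

A *patient* is a triple $(x,U_0,U_1)$. The features $x$ are observed, and the sets $U_0,U_1\subseteq[H]$ are not. The set $U_i$ contains the epochs in which the patient, if still at home, would be readmitted under action $i$. The readmission epoch is
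$$\tau(a)=\min\{h: h\in U_{a_h}\},\qquad \min\emptyset=\infty .$$

**Assumption 1 (No Harm).** Every patient has $U_1\subseteq U_0$.

This covers every mixture of CSP's post-discharge MDPs. Given risks $p_{h,1}\le p_{h,0}$, draw independent uniform variables $\xi_h$ and set $U_i=\{h:\xi_h<p_{h,i}\}$.

Let $c_a$ be the cost of a contact and $c_R>0$ that of a readmission, scaled so that $Hc_a+c_R\le1$. The *scheduled cost* and the *delivered cost* of a plan are
$$\ell(a)=c_a|a|+c_R\mathbf 1\{\tau(a)\le H\},\qquad \ell^\circ(a)=c_a\sum_{h=1}^H a_h\mathbf 1\{\tau(a)\ge h\}+c_R\mathbf 1\{\tau(a)\le H\}.$$
The first applies when staff time is reserved at discharge. CSP use the second. They satisfy
$$\ell^\circ\le \ell\le\big(1+(H-1)c_a/c_R\big)\,\ell^\circ. \tag{1}$$

### 3.2 Learning Framework

A *rule* maps features to plans. We are given a class $\Pi$ of at most $N$ rules, where $N\ge2$. Throughout, $c$ and $C$ denote positive universal constants.

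**Historical Data.** Here $n$ patients are drawn independently from an unknown population. A *design* assigns plans $B_i$ using features and randomness, but not outcomes. A learner sees all triples $(x_i,B_i,\tau_i)$ and returns a possibly randomized rule, which need not lie in $\Pi$. Its *excess cost* is its expected cost on a new patient minus that of the best rule in $\Pi$.

**Online Data.** Here $T$ patients arrive in sequence. The learner sees $x_t$, chooses any plan $B_t$, and observes $\tau_t$. Its performance is
$$\mathrm{Regret}(T)=\max_{\pi\in\Pi}\ \mathbb E\sum_{t=1}^T\big(\ell_t(B_t)-\ell_t(\pi(x_t))\big).$$

### 3.3 Structural Analysis

Under Assumption 1,
$$\tau(a)>h\iff U_1\cap[h]=\emptyset\ \text{ and }\ |U_0\cap([h]\setminus a)|=0 . \tag{2}$$
Section 4 approximates the last condition by a polynomial. Section 5 uses the following consequence of (2).

**Proposition 1 (Convex Extension).** For each patient there is a convex $f:\mathbb R^H\to\mathbb R$, 1-Lipschitz in the supremum norm, such that
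$$f(y)=\int_0^1\ell(\{h:y_h>u\})\,du\qquad\text{for all } y\in[0,1]^H .$$
In particular, $f=\ell$ on plans.

To interpret this, weight the rules and let $q_h$ be the share that proposes a contact in epoch $h$. Draw one uniform threshold $u$ and contact the patient whenever $q_h>u$. By Jensen's inequality, this is in expectation at least as good, for every patient, as following a randomly drawn rule.

## 4. Data Pooling with Historical Patients

### 4.1 Background: Polynomial Approximation

Let $d_\varepsilon(m)$ be the least degree of a real polynomial $P$ with $|P(K)-\mathbf 1\{K=0\}|\le\varepsilon$ for $K=0,\dots,m$. By symmetrization, this is the approximate degree of the OR function. Buhrman et al. (1999) (see also de Wolf 2008) show that, for universal constants $c_0,C_0>0$ and all $2^{-m}\le\varepsilon\le1/3$,
$$c_0\sqrt{m\log(1/\varepsilon)}\le d_\varepsilon(m)\le C_0\sqrt{m\log(1/\varepsilon)}. \tag{3}$$
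Interpolation gives $d_\varepsilon(m)\le m$. Taking $C_0\ge2$, the upper bound therefore also holds for smaller $\varepsilon$.

### 4.2 Data-pooling Estimator and Sample Size

**Design.** Put $d=C_0\sqrt{H\log(4/\varepsilon)}$. Skip each contact independently with probability $\rho=\min\{1/2,\,d/H\}$.

**Estimator.** For each $m\le H$, use (3) to choose an $(\varepsilon/4)$-approximating polynomial $P_m$ of degree $d_m\le\min\{m,\,d\sqrt{m/H}\}$, with $P_0=1$. Expand it as
$$P_m(K)=\sum_{j\le d_m}\alpha_{m,j}\binom{m-K}{j}\Big/\binom mj .$$
Consider a patient who received plan $B$, and a plan $a$ to be evaluated. For $0\le h\le H$, let $J=[h]\setminus a$, $D=[h]\setminus B$, $m=|J|$ and $j=|D|$. Define
$$\widehat S_h(a)=\mathbf 1\{\tau(B)>h,\ D\subseteq J,\ j\le d_m\}\ \frac{\alpha_{m,j}}{\binom mj\rho^j(1-\rho)^{h-j}} . \tag{4}$$

Both costs are affine in the indicators $\mathbf 1\{\tau(a)>h\}$. Replacing these indicators by $\widehat S_h(a)$ gives an estimated cost for each patient and plan. Each hospital reports its total estimated cost for each rule, and we select the rule with the smallest pooled total.

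**Theorem 1.** Suppose Assumption 1 holds and $2^{-H}\le\varepsilon\le10^{-4}$. Both statements hold for the scheduled cost and for the delivered cost.

(a) For every population and class $\Pi$, this method has excess cost at most $\varepsilon$ whenever
$$n\ge \exp\big(C\sqrt{H\log(1/\varepsilon)}\big)\log(2N).$$

(b) Let there be no features, and let $\Pi$ contain all plans. There are costs $c_a,c_R$ for which any design and learner with excess cost at most $\varepsilon$ on every population must have
$$n\ge\tfrac12\exp\big(c\sqrt{H\log(1/\varepsilon)}\big).$$

The proof is in Appendix B. If the historical and target populations differ by $\Delta$ in total variation, part (a) gives excess cost $\varepsilon+2\Delta$ without knowledge of $\Delta$.

**Remark 1 (When $2^H$ Is Needed).** Both the design and Assumption 1 matter.

The patients $(U_0,U_1)=([H],\emptyset)$ and $([H],\{H\})$ produce the same data unless all $H$ contacts are made. For $c_a=1/(4H)$ and $c_R=1/2$, they call for opposite decisions. Fair-coin randomization therefore needs order $2^H$ patients.

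Without Assumption 1, let $c_a=0$ and let only one uniformly random hidden plan avoid readmission. Under any design, a patient reaches the last epoch with probability $2^{1-H}$. Learning the last action then needs order $2^H$ patients.

## 5. Online Data-pooling Algorithm

**Design Ideas.** The threshold vote of Section 3.3 makes good decisions, but it does not show which rules deserve more weight. We therefore perturb the vote shares with Gaussian noise. A likelihood ratio then estimates the effect of moving the vote slightly toward each rule, and convexity turns this estimate into an optimistic score.

Two choices determine the rate. First, only epochs whose vote share is near the threshold can change the plan, so the likelihood ratio uses only those epochs. Second, when $T$ is large, we match the noise covariance to the disagreement among the rules. The advantage of voting then pays for the perturbation.

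### 5.1 Perturbed Votes and Cost Estimators

A *probe* has a center $\mu\in[0,1]^H$, a covariance $V\succ0$, a step $0<\lambda\le1/20$ and a radius $r>0$. Draw $X\sim\mathcal N(\mu,V)$ and an independent uniform $u\in[0,1]$. Define the window and the plan by
$$W=\{h:|\mu_h-u|\le r\},\qquad B=\{h\in W:X_h>u\}\cup\{h\notin W:\mu_h>u\}. \tag{5}$$

For a plan $a$, let $X^a=(1-\lambda)X+\lambda a$. Let $R_a$ be the density of $X^a_W$ divided by the density of $X_W$, both evaluated at the sampled $X_W$. Set $R_a=1$ if $W$ is empty. The score of $a$ is
$$e(a)=\ell(B)\Big(1+\frac{R_a-1}{\lambda}\Big). \tag{6}$$

Write $\|y\|_M^2=y^\top My$, and set
$$L=\log N,\quad \Lambda=\lceil40\log(HT)\rceil,\quad \beta=3H\Lambda,\quad \delta=e^{-\Lambda},\quad \Gamma=280H^{3/2}\Lambda^{5/2}.$$
Matching the covariance requires groups of rules that contain no outliers.

**Lemma 1 (Grouping).** Given features $x$ and a distribution over rules, one can find a set $S$ of probability at least $1/2$ with the following property. If $q$ and $\Sigma$ are the mean and covariance of $\pi(x)$ conditional on $\pi\in S$, then
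$$\|\pi(x)-q\|^2_{(\Sigma+\delta I)^{-1}}\le\beta\qquad\text{for all }\pi\in S .$$

### 5.2 Perturbed Voting and Regret Bound

The algorithm has two modes.

| Parameter | Isotropic mode | Matched mode |
|---|---|---|
| Radius $r$ | $(\Lambda HL/T)^{1/3}$ | $\sqrt{\Lambda\lambda}$ |
| Step $\lambda$ | $r/(4\sqrt{\Lambda H})$ | $1/(64\Lambda\beta)$ |
| Center $\mu$ | $(1-2r)q+r\mathbf 1$ | $q$ |
| Covariance $V$ | $r^2I/(4\Lambda)$ | $\lambda(\Sigma+\delta I)/4$ |
| Learning rate $\eta$ | $r^2/(\Lambda H)$ | $\sqrt{L/(\Gamma T)}$ |

**Algorithm 1 (Perturbed Voting).** For $t=1,\dots,T$:

1. Set $p_t(\pi)\propto\exp(-\eta\sum_{t'<t}\hat\ell_{t'}(\pi))$ and observe $x_t$.
2. In isotropic mode, form the single group $\Pi$. In matched mode, repeatedly apply Lemma 1 to $p_t$ conditioned on the ungrouped rules. Stop when their weight is at most $\gamma=2\eta/\lambda$.
3. Select each group $S$ with probability $p_t(S)$. With the remaining probability, use the empty plan, set $\hat\ell_t=0$ and go to the next patient.
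4. Let $q,\Sigma$ be the mean and covariance of $\pi(x_t)$ under $p_t(\cdot\mid S)$. Use the plan (5) with the parameters in the table.
5. Set $\hat\ell_t(\pi)=e(\pi(x_t))/p_t(S)$ for $\pi\in S$, and $\hat\ell_t(\pi)=0$ otherwise.

Participating hospitals share only one running total per rule. The algorithm uses whether a readmission occurred, but not when.

Define
$$\mathcal R(H,T,L)=\min\big\{T,\ (HL)^{1/3}T^{2/3},\ H^{3/4}\sqrt{LT}\big\}.$$

**Theorem 2.** For every sequence of patients satisfying Assumption 1:

(a) if $r\le1/2$, the isotropic mode has $\mathrm{Regret}(T)\le23(\Lambda HL)^{1/3}T^{2/3}+5$;

(b) if $\Gamma L\le T$, the matched mode has $\mathrm{Regret}(T)\le3\sqrt{\Gamma LT}+7$.

When a condition fails, the corresponding bound exceeds $T$. Hence regret $C\Lambda^{5/4}\,\mathcal R(H,T,\log N)$ is always attainable.

**Theorem 3.** For all $H\ge3$, $T\ge1$ and $N\ge H^4$, there are costs and a class of at most $N$ rules with the following property. For every algorithm, some population of independent, identically distributed patients satisfying Assumption 1 gives
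$$\mathrm{Regret}(T)\ge c\,\mathcal R\big(H,\,T,\,\log N/\log H\big).$$

The proofs are in Appendices C and D. Up to logarithmic factors, average regret starts to fall after $H\log N$ patients in total. The square-root regime begins at $H^{5/2}\log N$ patients.

**Remark 2 (Historical Data as a Warm Start).** Historical data may be used to choose nonuniform initial weights. For any $L\ge\log2$, the same proof gives Theorem 2 against every rule of initial weight at least $e^{-L}$. Averaging any historical weights with the uniform weights thus preserves the guarantee with $2N$ in place of $N$, however different the two populations are.

## 6. Sensitivity Analyses and Practical Implications

We now change the online problem in three ways.

**Theorem 4.** Let $k\ge1$, let $b\ge4$ be a power of two, and let $H=kb+1$. There is a class of $N=(b-1)^k$ plans such that, for suitable costs, every algorithm has regret at least
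$$c\min\big\{(4k)^{-k}T,\ \sqrt{NT}\big\}$$
on some population, in each of these settings:

(a) Assumption 1 holds, but regret is measured with the delivered cost.

(b) Assumption 1 holds, but the algorithm must always use a plan from the class.

(c) Assumption 1 is dropped.

For fixed $k$, the regret is linear until $T$ is of order $H^k$. Since $k$ is arbitrary, none of these settings admits a bound $\mathrm{poly}(H,\log N)\,T^{1-\alpha}$ with $\alpha>0$.

**Practical Insights.** Part (b) covers adaptive trials whose arms are the candidate rules. It also covers optimistic or Thompson-sampling selection among them. An efficient method must be able to use plans that no candidate proposes.

Part (a) shows that exact regret under CSP's cost convention is intractable without a model. A close substitute is available. By (1) and Theorem 2,
$$\mathbb E\sum_t\ell^\circ_t(B_t)\le\Big(1+\frac{(H-1)c_a}{c_R}\Big)\min_{\pi\in\Pi}\sum_t\ell_t^\circ(\pi(x_t))+C\Lambda^{5/4}\,\mathcal R(H,T,\log N).$$
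With CSP's calibration, $H=4$ and $c_a/c_R=0.013$, the leading factor is $1.039$.

## 7. Conclusion and Future Work

When follow-ups do no harm, data from arbitrarily different patients can be pooled without a Markov model or a similarity bound. The horizon costs $e^{\Theta(\sqrt H)}$ with historical data and a polynomial factor online.

Our results are theoretical, and the constants are large. Theorem 1 improves on importance sampling only for long horizons, and both methods enumerate the rules. The exact online complexity under the delivered cost remains open; it lies between the bounds of Theorem 4(a) and Theorem 1(a). It is also open how many rounds of adaptation suffice for a polynomial sample size.

---

# Appendix

## A. Proofs of Structural Properties

**Proof of Proposition 1.** Let $f(y)=c_a\sum_hy_h+c_Rg(y)$. Here $g\equiv1$ if $U_1\ne\emptyset$, $g\equiv0$ if $U_0=\emptyset$, and $g(y)=\max_{h\in U_0}(1-y_h)$ otherwise. This function is convex, with Lipschitz constant at most $Hc_a+c_R\le1$.

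The plan $\{h:y_h>u\}$ has expected size $\sum_h y_h$. In the third case, (2) shows that it leads to readmission exactly when $u\ge\min_{h\in U_0}y_h$. This gives the integral formula. ∎

**Proof of Lemma 1.** Call the distribution $p$. Put $v_\pi=(1,\pi(x))\in\mathbb R^{H+1}$, $\delta'=\delta/(H+1)$ and
$$M_S=\delta'I+\sum_{\pi\in S}p(\pi)v_\pi v_\pi^\top .$$
Start with the support of $p$. While some $\pi\in S$ has $v_\pi^\top M_S^{-1}v_\pi>\beta$, remove it. Each removal multiplies the determinant by
$$1-p(\pi)v_\pi^\top M_S^{-1}v_\pi\le e^{-\beta p(\pi)}.$$
By Hadamard's inequality, the initial determinant is at most $(1+\delta')^{H+1}$. It never falls below $(\delta')^{H+1}$. The removed weight is therefore at most
$$\frac{(H+1)\log(1+1/\delta')}{\beta}\le\frac{1.1(H+1)\Lambda}{3H\Lambda}<\frac12 .$$

For a remaining $\pi$ and any $w\in\mathbb R^H$, let $w'=(-\langle w,q\rangle,w)$. Since $\langle w,q\rangle^2\le H\|w\|_2^2$, Cauchy–Schwarz gives
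$$\langle w,\pi(x)-q\rangle^2=\langle w',v_\pi\rangle^2\le\beta\,w'^\top M_Sw'\le\beta\,w^\top(\Sigma+\delta I)w .$$
This is equivalent to the claim. ∎

## B. Proof of Theorem 1

### B.1 Upper Bound

**Bias.** Fix a patient and let $K=|J\cap U_0|$. Each skip set $D\subseteq[h]$ of size $j$ has probability $\rho^j(1-\rho)^{h-j}$. Exactly $\binom{m-K}{j}$ such sets lie in $J$ and avoid $U_0$. By (2),
$$\mathbb E\,\widehat S_h(a)=\mathbf 1\{U_1\cap[h]=\emptyset\}\,P_m(K).$$
This is within $\varepsilon/4$ of $\mathbf 1\{\tau(a)>h\}$. Since $Hc_a+c_R\le1$, either estimated cost has bias at most $\varepsilon/4$.

**Size of the coefficients.** For $Y\sim\mathrm{Binomial}(m,t)$ we have $\mathbb E\binom Yj/\binom mj=t^j$. Hence
$$Q(t):=\sum_j\alpha_{m,j}t^j=\mathbb EP_m(m-Y)$$
is bounded by $13/12$ on $[0,1]$. Its coefficients in the Chebyshev basis $T_i(2t-1)$ are thus at most $13/6$ in absolute value. By the three-term recurrence, the absolute values of the monomial coefficients of $T_i(2t-1)$ sum to at most $7^i$. Consequently $\sum_j|\alpha_{m,j}|\le3\cdot7^d$.

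**Size of the denominator.** If $\rho=1/2$, then $H\le2d$ and the denominator in (4) is at least $4^{-d}$.

Otherwise $\rho=d/H$ and $(1-\rho)^H\ge4^{-d}$. For $1\le j\le d\sqrt{m/H}$ we have $m\rho\ge j^2/d$, so
$$\binom mj\rho^j\ge(m\rho/j)^j\ge(j/d)^j\ge e^{-d/e}.$$
In both cases $|\widehat S_h(a)|\le M:=3\cdot42^d$. Each estimated cost is at most $2M$ in absolute value.

**Concentration.** By Hoeffding's maximal inequality, the expected largest deviation of the $N$ sample means from their expectations is at most $2M\sqrt{2\log(2N)/n}$. This is at most $\varepsilon/4$ once $n\ge128M^2\varepsilon^{-2}\log(2N)$.

The expected uniform error is then at most $\varepsilon/2$, so the selected rule has excess cost at most $\varepsilon$. Since $\log(1/\varepsilon)\le H$, the required $n$ has the stated form. ∎

### B.2 Lower Bound

**Construction.** Let $m=\lfloor H/2\rfloor$, $\varepsilon'=14\sqrt\varepsilon$ and $d=d_{\varepsilon'}(m)-1$. We have $2^{-m}\le\varepsilon'\le\varepsilon^{1/5}<1/3$. So (3) gives $d+1\ge c\sqrt{H\log(1/\varepsilon)}$.

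No polynomial of degree at most $d$ achieves error $\varepsilon'$. By linear programming duality, there is a function $\psi$ on $\{0,\dots,m\}$ that is orthogonal to all such polynomials and satisfies $\|\psi\|_1=1$ and $\psi(0)>\varepsilon'$. Doubling its positive and negative parts gives probability distributions $\nu_+$ and $\nu_-$ with the same first $d$ moments. They satisfy
$$g:=\nu_+(0)>28\sqrt\varepsilon,\qquad \nu_-(0)=0 .$$

Set $\theta=g/24$, $b=\theta(1-g/2)$, $c_R=1/2$ and $c_a=b/(2m)$. Choose a uniformly random $m$-subset $Z$ of $[2m]$, common to all patients.

In population $(Z,\pm)$, every patient has $U_1=\emptyset$. With probability $1-\theta$ the patient has $K=0$, and otherwise $K\sim\nu_\pm$. The set $U_0$ is the union of $Z$ and a uniformly random $K$-subset of $[2m]\setminus Z$.

**The data rarely reveal the sign.** Call a plan *exposing* if it skips at least $d+1$ epochs of $[2m]$ and the first $d+1$ of them avoid $Z$. The plans of a design are independent of $Z$. Each is therefore exposing with probability at most $2^{-d-1}$. If $n\le2^d$, then with probability at least $1/2$ none is exposing.

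Under a non-exposing plan, at most $d$ skips in $[2m]$ occur before the first skip in $Z$, or before the end if no epoch of $Z$ is skipped. A skip in $Z$ causes readmission with certainty. So the law of $\tau$ is determined by the probabilities that $j\le d$ specified epochs of $[2m]\setminus Z$ avoid $U_0$.

These probabilities equal $\mathbb E\binom{m-K}{j}/\binom mj$, which is the same for both signs. Thus, conditional on $Z$ and on non-exposing plans, the learner's output has the same law under both signs.

**No plan suits both signs.** Measure costs in units of $c_R$. Suppose a plan contains $Z$ and a fraction $y$ of $[2m]\setminus Z$. Given $K\ge1$, it avoids readmission with probability at most $y$. Its scheduled cost is therefore at least
$$b(1+y)+\theta(1-\nu_\pm(0))(1-y).$$
The sum of this expression over the two signs is $4b$.

The plan's readmission probability is at most $\theta$. Its delivered cost is therefore smaller by at most $\theta Hb/m\le3\theta^2$ under each sign. A plan that does not contain $Z$ costs at least $1$ under each sign. So, under either convention, the two costs of any plan sum to at least $4b-6\theta^2$.

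On the other hand, plan $Z$ costs at most $2b-\theta g/2$ under $+$, and plan $[2m]$ costs $2b$ under $-$. In the original units, the two excess costs of any plan thus sum to at least
$$\tfrac12\big(\theta g/2-6\theta^2\big)=g^2/192 .$$

If $n\le2^d$, the excess cost averaged over $Z$ and the sign is at least $g^2/768>\varepsilon$. Hence $n>2^d$ is necessary. ∎

## C. Proof of Theorem 2

Fix a patient and let $f$ be the function from Proposition 1. Write $G=X-\mu$ and $\bar\lambda=1-\lambda$. Distances are in the supremum norm. Within a group, $\mathbb E_a$ averages over $a=\pi(x)$ with $\pi\sim p_t(\cdot\mid S)$.

We use $\Lambda\ge44$, and $\mathbb E(|Z|-t)_+\le e^{-t^2/2}$ for a standard normal $Z$ and $t\ge0$.

### C.1 Bias and Variance of a Probe

Define
$$Q=\{y\in[0,1]^H:\|y-\mu\|_\infty\le r\},\qquad \tilde\ell(a)=\mathbb Ef(X)+\frac{\mathbb Ef(X^a)-\mathbb Ef(X)}{\lambda}.$$
Convexity gives $\tilde\ell(a)\le\ell(a)$.

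**Lemma 2.** Suppose $3\lambda^2H+\lambda^2\|a-\mu\|^2_{V^{-1}}\le1$. Suppose also that $X$ and $X^a$ each have expected distance at most $\zeta$ from $Q$. Then:

(i) $|\mathbb E\ell(B)-\mathbb Ef(X)|\le\zeta$ and $|\mathbb Ee(a)-\tilde\ell(a)|\le2\zeta/\lambda$.

(ii) $e(a)\ge-1/\lambda$, $\ \mathbb E|W|\le2rH$, and
$$\mathbb Ee(a)^2\le1+\mathbb E\Big[6|W|+2\|(a-\mu)_W\|^2_{(V_{WW})^{-1}}\Big].$$

*Proof.* Let $B(y,u)$ be the plan (5) with $y$ in place of $X$. Let $\bar y$ be the coordinatewise projection of $y$ onto the box $Q$. For all but finitely many $u$, we have $B(y,u)=\{h:\bar y_h>u\}$. Thus $\int_0^1\ell(B(y,u))\,du=f(\bar y)$, which is within $\mathrm{dist}(y,Q)$ of $f(y)$.

Since $B(y,u)$ depends on $y$ only through $y_W$, a change of measure gives $\mathbb E[\ell(B)R_a]=\mathbb E\ell(B(X^a,u))$. This proves (i).

The first two claims of (ii) are immediate. For the third, fix $u$. After whitening, $R_a$ is the density of $\mathcal N(\xi,\bar\lambda^2I)$ relative to $\mathcal N(0,I)$, where
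$$\|\xi\|_2^2=\lambda^2\|(a-\mu)_W\|^2_{(V_{WW})^{-1}}\le\lambda^2\|a-\mu\|_{V^{-1}}^2 .$$
A Gaussian integral gives
$$\mathbb E[R_a^2\mid u]=\big(1-(1-\bar\lambda^2)^2\big)^{-|W|/2}\exp\Big(\frac{\|\xi\|_2^2}{2-\bar\lambda^2}\Big)\le\exp\big(3\lambda^2|W|+\|\xi\|_2^2\big).$$
Now use $\mathbb E[R_a\mid u]=1$, $0\le\ell\le1$, and $e^t-1\le2t$ on $[0,1]$. ∎

### C.2 The Isotropic Probe

**Lemma 3.** In isotropic mode, Lemma 2 applies to every plan with $\zeta/\lambda\le1/T$. Moreover,
$$\mathbb Ee(a)^2\le20\Lambda H/r,\qquad \mathbb Ef(X)-\mathbb E_a\tilde\ell(a)\le2r .$$

*Proof.* Put $\sigma=r/(2\sqrt\Lambda)$, so that $V=\sigma^2I$ and $\lambda=\sigma/(2\sqrt H)$. The first hypothesis of Lemma 2 holds because $3\sigma^2/4+1/4\le1$.

The box of radius $r$ around $\mu$ lies in the unit cube, and $\lambda\le r/2$. So both distances to $Q$ are at most $\max_h(|G_h|-\sigma\sqrt\Lambda)_+$. We may take $\zeta=H\sigma e^{-\Lambda/2}$, and then $\zeta/\lambda=2H^{3/2}e^{-\Lambda/2}\le1/T$.

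The second moment is at most $1+2rH(6+2/\sigma^2)\le20\Lambda H/r$.

Finally, Jensen's inequality gives $\mathbb E_af(X^a)\ge f(X+\lambda(q-X))$. Hence
$$\mathbb Ef(X)-\mathbb E_a\tilde\ell(a)\le\mathbb E\|q-X\|_\infty\le r+\sigma\sqrt{2\log(2H)}\le2r .\qquad∎$$

### C.3 The Matched Probe

Here $\lambda=1/(192H\Lambda^2)$. Put $\zeta=He^{-\Lambda/2}$. The choice of $\Lambda$ gives $\zeta/\lambda\le1/T$. By Lemma 1, each plan $a$ in the group satisfies
$$\|\lambda(a-q)\|^2_{V^{-1}}\le4\lambda\beta=\frac1{16\Lambda}. \tag{7}$$

**Lemma 4.** Lemma 2 applies with this $\zeta$ to every plan in the group, and
$$\mathbb E_a\mathbb Ee(a)^2\le280(H\Lambda)^{3/2}.$$

*Proof.* The first hypothesis follows from (7).

For the second, let $b_h=\min\{q_h,1-q_h\}$. If $b_h>0$, some plan in the group has $|a_h-q_h|\ge1/2$. Lemma 1 then gives
$$1/4\le\beta(\Sigma_{hh}+\delta)\le\beta(b_h+\delta).$$
Since $\delta\le1/(8\beta)$, we obtain $b_h\ge1/(8\beta)$ and $\Sigma_{hh}+\delta\le2b_h\le16\beta b_h^2$. It follows that $\sqrt{\Lambda V_{hh}}\le b_h$. For every $h$ we also have $\sqrt{\Lambda V_{hh}}\le r/2$ and $\lambda\le r/2$.

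Define $G'_h$ by clipping $G_h$ at $\pm\sqrt{\Lambda V_{hh}}$ if $b_h>0$, and set $G'_h=0$ if $b_h=0$. Then $q+G'$ and $\bar\lambda(q+G')+\lambda a$ both lie in $Q$. Moreover, $\mathbb E|G_h-G'_h|\le e^{-\Lambda/2}$ for every $h$; when $b_h=0$, this uses $V_{hh}\le\delta$. Summing over $h$ verifies the second hypothesis.

For each window,
$$\mathbb E_a\|(a-q)_W\|^2_{(V_{WW})^{-1}}=\mathrm{tr}\big((V_{WW})^{-1}\Sigma_{WW}\big)\le4|W|/\lambda .$$
The average second moment is therefore at most
$$1+2rH(6+8/\lambda)\le20rH/\lambda\le280(H\Lambda)^{3/2}.\qquad∎$$

The next lemma shows that voting pays for the perturbation.

**Lemma 5.** In matched mode, $\mathbb Ef(X)-\mathbb E_a\tilde\ell(a)\le2/T$.

*Proof.* It suffices to show $\mathbb E_a\mathbb Ef(X^a)\ge\mathbb Ef(X)-2\zeta$. By Gaussian mollification, we may assume that $f$ is smooth and convex, with bounded Hessian and $\|\nabla f\|_1\le1$. Let $F=\mathbb E\nabla^2f(X)$.

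*Step 1: the loss from shrinking the noise.* Convexity and Gaussian integration by parts give
$$\mathbb Ef(q+\bar\lambda G)\ge\mathbb Ef(X)-\lambda\,\mathbb E\langle G,\nabla f(X)\rangle=\mathbb Ef(X)-\lambda\,\mathrm{tr}(VF).$$
We have $V=\lambda\Sigma/4+\sigma^2I$ with $\sigma^2=\lambda\delta/4$. Write $G$ as a sum of two independent Gaussians with these covariances. Integrating by parts in the second shows that $\mathrm{tr}F\le H/\sigma$. Since $\lambda\sigma H\le\zeta$,
$$\mathbb Ef(q+\bar\lambda G)\ge\mathbb Ef(X)-\tfrac{\lambda^2}{4}\mathrm{tr}(\Sigma F)-\zeta. \tag{8}$$

*Step 2: stability of the Hessian.* Let $w=\lambda(a-q)$ and $\Psi(y)=\mathbb Ef(q+y+\bar\lambda G)$. Fix $\theta\in[0,1]$. Let $R$ be the density of $\mathcal N(q+\theta w,\bar\lambda^2V)$ relative to $\mathcal N(q,V)$, evaluated at $X$. Then $\nabla^2\Psi(\theta w)=\mathbb E[R\,\nabla^2f(X)]$.

Put $b=1-\Lambda(\bar\lambda^{-2}-1)$, so that $1/2\le1-3\Lambda\lambda\le b\le1$. Completing the square shows that tilting the law of $X$ by $R^{-\Lambda}$ gives a Gaussian $Y$ with covariance $V/b$. The normalizing constant is
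$$\mathbb ER^{-\Lambda}=\bar\lambda^{\Lambda H}b^{-H/2}\exp\Big[\Big(\frac{\Lambda^2}{2b\bar\lambda^4}+\frac{\Lambda}{2\bar\lambda^2}\Big)\|\theta w\|^2_{V^{-1}}\Big]\le\exp\big(3\Lambda\lambda H+2\Lambda^2\|w\|^2_{V^{-1}}\big).$$
By (7), this gives $\mathbb E(2R)^{-\Lambda}\le e^{-\Lambda/2}$.

Because $\nabla^2f\succeq0$, integration by parts also gives
$$w^\top\mathbb E\nabla^2f(Y)\,w\le\|w\|^2_{V^{-1}}\,\mathrm{tr}\big(V\,\mathbb E\nabla^2f(Y)\big)\le\mathbb E\|G\|_\infty\le H .$$
Multiply the pointwise inequality $R\ge\frac12-\frac12(2R)^{-\Lambda}$ by $w^\top\nabla^2f(X)w\ge0$ and take expectations. The result is
$$w^\top\nabla^2\Psi(\theta w)\,w\ge\tfrac12w^\top Fw-\zeta .$$

*Step 3: the gain from disagreement.* Since $\mathbb E_aw=0$, Taylor's formula gives
$$\mathbb E_a\Psi(w)-\Psi(0)=\int_0^1(1-\theta)\,\mathbb E_a\big[w^\top\nabla^2\Psi(\theta w)w\big]\,d\theta\ge\tfrac{\lambda^2}{4}\mathrm{tr}(\Sigma F)-\zeta .$$
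Here $\Psi(w)=\mathbb Ef(X^a)$ and $\Psi(0)=\mathbb Ef(q+\bar\lambda G)$. Adding (8) completes the proof. ∎

### C.4 Regret Bound

In isotropic mode, $\eta\le\lambda$. In matched mode, each group has weight at least $\gamma/2=\eta/\lambda$. So $\eta\hat\ell_t\ge-1$ in both modes. The standard exponential-weights argument, based on $e^{-y}\le1-y+y^2$ for $y\ge-1$, gives for every $\pi$
$$\sum_t\big(\langle p_t,\hat\ell_t\rangle-\hat\ell_t(\pi)\big)\le\frac L\eta+\eta\sum_t\langle p_t,\hat\ell_t^{\,2}\rangle . \tag{9}$$

Condition on the past. For a grouped rule, Lemma 2 gives
$$\mathbb E\hat\ell_t(\pi)=\mathbb Ee(\pi(x_t))\le\ell_t(\pi(x_t))+2/T .$$
An ungrouped rule has estimate zero, so the same upper bound holds. Also,
$$\mathbb E\langle p_t,\hat\ell_t^{\,2}\rangle=\sum_{\text{groups}}\mathbb E_a\mathbb Ee(a)^2 .$$

**Isotropic mode.** Lemmas 2 and 3 give $\mathbb E\ell_t(B_t)\le\mathbb E\langle p_t,\hat\ell_t\rangle+2r+3/T$. By (9),
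$$\mathrm{Regret}(T)\le L/\eta+20\eta T\Lambda H/r+2rT+5=23rT+5 .$$

**Matched mode.** The conditions $\log2\le L\le T/\Gamma$ imply $e^{-\Lambda/2}\le\gamma<1$. Each new group takes at least half of the ungrouped weight, so there are at most $\Lambda$ groups. Lemma 4 gives $\mathbb E\langle p_t,\hat\ell_t^{\,2}\rangle\le\Gamma$.

Lemmas 2 and 5 give $\mathbb E\ell_t(B_t)\le\mathbb E\langle p_t,\hat\ell_t\rangle+\gamma+5/T$. Since $\gamma\le\eta\Gamma$,
$$\mathrm{Regret}(T)\le L/\eta+2\eta\Gamma T+7=3\sqrt{\Gamma LT}+7 .\qquad∎$$

## D. Proofs of the Online Lower Bounds

### D.1 Populations that Hide Information

Fix $n<H$. We use a null population, indexed by $0$, and finitely many alternatives, indexed by $s$. Each patient is generated in two steps.

1. Draw a type from a law common to all these populations. The type determines $U_0\cap[n]$ and $U_1\cap[n]$. Epochs strictly between $n$ and $H$ carry no risk.
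2. With a probability depending on the type and the population, declare the patient *rescuable*. A rescuable patient has no risk in epoch $H$. Otherwise, put $H$ in both $U_0$ and $U_1$.

One type has probability at least $1/2$, carries no risk in $[n]$, and is rescuable with probability $1/2$ in every population. So, under any plan, the outcomes $\tau=H$ and $\tau=\infty$ each have probability at least $1/4$. All other outcomes have the same probability in every population.

Let $D_s(B)=\mathbb P_s(\tau(B)=\infty)-\mathbb P_0(\tau(B)=\infty)$. Relative entropy is at most the $\chi^2$-divergence, so one patient contributes at most $8D_s(B)^2$ to it. The chain rule, Pinsker's inequality and Jensen's inequality give, for the laws of the whole interaction,
$$\operatorname{avg}_s\mathrm{TV}(\mathbb P_0,\mathbb P_s)\le2\Big(\mathbb E_0\sum_t\operatorname{avg}_sD_s(B_t)^2\Big)^{1/2}. \tag{10}$$

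Below, $c_R=1/2$. Each alternative is a vector $s\in\{\pm1\}^n$, with associated plan $a^s=\{h:s_h=1\}$.

### D.2 Proof of Theorem 3

Let $n=2\lfloor(H-1)/2\rfloor\ge H/2$ and $c_a=1/(8n)$.

Take $s=(s',-s')$, where $s'$ ranges over a 4-wise independent family of uniform sign vectors of length $n/2$. Such a family exists with at most $n^4$ members. To construct it, evaluate all polynomials of degree at most three at $n/2$ points of a field whose size is the power of two in $(n/2,n]$, and apply a balanced sign map.

**One feature value.** Fix $0<\omega\le\kappa\le1/2$, and let $i,j$ be independent and uniform on $[n]$. Use the following types, all with $U_1\cap[n]=\emptyset$. The null is obtained by setting $s=0$.

| Probability | $U_0\cap[n]$ | Rescue probability |
|---|---|---|
| $1/2$ | $\emptyset$ | $1/2$ |
| $1/4$ | $\{i\}$ | $1-\kappa+\omega s_i$ |
| $1/4$ | $\{i,j\}$ | $\kappa(1+s_is_j)$ |

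For a plan $B$, put
$$y=\frac{|B\cap[n]|}{n},\qquad v=y(1-y),\qquad z=\frac1n\sum_{h\in B\cap[n]}s_h .$$
Its expected cost is at least
$$\tfrac38+\tfrac18\big(\kappa v-\kappa z^2-\omega z\big),$$
with equality if $B\subseteq[n]$. Under the null, its regret against the empty plan is at least $\kappa v/8$. Under $s$ we have $z^2\le v$, so its regret against $a^s$ is at least $\omega(1/2-z)/8$.

The quantity $nz=\sum_{h\le n/2}s'_h(B_h-B_{h+n/2})$ has at most $n\min\{y,1-y\}\le2nv$ nonzero terms. Hence
$$\operatorname{avg}_sz=0,\qquad \operatorname{avg}_sz^2\le2v/n,\qquad \operatorname{avg}_sz^4\le12v^2/n^2\le3v/n^2 .$$
Since $D_s(B)=(\kappa z^2+\omega z)/4$, it follows that
$$\operatorname{avg}_sD_s(B)^2\le\frac5M\cdot\frac{\kappa v}{8},\qquad M:=\min\Big\{\frac{n^2}{\kappa},\ \frac{\kappa n}{\omega^2}\Big\}.$$

Consider any algorithm run on $T_1$ patients, with regrets $\mathrm{Reg}_0$ and $\mathrm{Reg}_s$. If $\mathrm{Reg}_0\le M/320$, then (10) bounds the average total variation by $1/4$.

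The time average of $1/2-z$ lies in $[0,1]$. Its expectation under the null, averaged over $s$, is $1/2$. In this case, therefore, $\operatorname{avg}_s\mathrm{Reg}_s\ge\omega T_1/32$. In every case,
$$\tfrac12\mathrm{Reg}_0+\tfrac12\operatorname{avg}_s\mathrm{Reg}_s\ge\tfrac1{640}\min\{M,\ \omega T_1\}. \tag{11}$$

**Many feature values.** Let $m=\min\{T,\lfloor\log N/(4\log H)\rfloor\}$, and let the feature be uniform on $[m]$. Let $\Pi$ contain all rules that assign to each feature value either the empty plan or some $a^s$. Then $|\Pi|\le(n^4+1)^m\le N$.

Independently for each feature value, choose the null with probability $1/2$ and otherwise a uniformly random alternative. Condition on the sequence of features. The other feature values supply only independent randomness, so (11) applies to each value separately.

Put $T'=T/m\ge1$. By the Paley–Zygmund inequality, each value occurs at least $T'/2$ times with probability at least $1/8$. The average regret is therefore at least $c\,m\min\{M,\omega T'\}$. Choose the parameters as follows.

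| Range of $T'$ | $\omega$ | $\kappa$ |
|---|---|---|
| $T'\le n$ | $1/2$ | $1/2$ |
| $n<T'\le n^{5/2}$ | $(n/T')^{1/3}/2$ | $1/2$ |
| $T'>n^{5/2}$ | $n^{3/4}/(2\sqrt{T'})$ | $\omega\sqrt n$ |

In each range, $0<\omega\le\kappa\le1/2$ and $\min\{M,\omega T'\}\ge\frac12\mathcal R(n,T',1)$. Also $m\,\mathcal R(n,T',1)=\mathcal R(n,T,m)$.

If $m=T$, this last quantity equals $T$. Otherwise $m\ge\log N/(8\log H)$. Either case gives the theorem. ∎

### D.3 Proof of Theorem 4

Let $n=kb$ and split $[n]$ into blocks $I_1,\dots,I_k$ of size $b$. On each block, let $s$ be one of the $b-1$ nonconstant rows of the Sylvester–Hadamard matrix. This gives $N$ alternatives. Let $\Pi=\{a^s\}$, and define
$$\phi_s(B)=\prod_{i=1}^k\Big(\frac2b\sum_{h\in B\cap I_i}s_h\Big).$$
Then $|\phi_s|\le1$ and $\phi_s(a^s)=1$.

If $|B\cap I_i|=j$, Parseval's identity shows that the squared block sum has average $j(b-j)/(b-1)\le b^2/(4(b-1))$. Hence $\operatorname{avg}_s\phi_s(B)^2\le1/N$ for every $B$.

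Let $U$ contain each epoch of $[n]$ independently with probability $\rho=1/(2n)$. Then $\mathbb P(U=\emptyset)\ge1/2$. Call $U$ a *transversal* if it contains exactly one epoch of each block. Fix $0\le\theta\le1/4$.

**Setting (a).** Let $U_0\cap[n]=U$, $U_1\cap[n]=\emptyset$ and $c_a=c_R\rho/4$. Under the null, the rescue probability is $1/2$ if $U=\emptyset$, and otherwise
$$\tfrac14(1-\rho)^{-(n-\max U)}\in[1/4,1/2].$$
Under $s$, add $\theta\prod_{h\in U}s_h$ to this probability when $U$ is a transversal.

Take $B\subseteq[n]$ and $h\in B$. Under the null, the probability of avoiding readmission and having $\max U=h$ is $\frac\rho4\mathbb P(U\cap[h-1]\subseteq B)$. The expected delivered cost of contact $h$ is $c_a\mathbb P(U\cap[h-1]\subseteq B)$. Benefit and cost cancel, so all plans within $[n]$ have the same null cost. A contact in epoch $H$ only adds cost.

**Setting (b).** Use the same construction with null rescue probability $1/2$ for every $U$. All plans in $\Pi$ have size $n/2$, so they have the same null cost.

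**Setting (c).** Let $c_a=0$. Give each $h\in U$ an independent fair sign $\sigma_h$. Put $h$ in $U_0$ if $\sigma_h=1$, and in $U_1$ otherwise. The null rescue probability is $1/2$. Under $s$, add $\theta\prod_{h\in U}s_h\sigma_h$ on transversals. By symmetry, all plans have the same null cost.

**Conclusion.** In all three settings, summing over transversals gives
$$D_s(B)=\alpha\,\phi_s(B),\qquad \alpha=\theta\,(4k)^{-k}(1-\rho)^{n-k}.$$
In setting (c), this uses $\sum_{h\in I_i}s_h(2B_h-1)/2=\sum_{h\in B\cap I_i}s_h$.

Choose $\theta$ so that $\alpha=\min\{(4k)^{-k}/8,\ \sqrt{N/T}/20\}$. By (10), the average total variation is at most $1/10$.

Under $s$, the regret of $B$ against $a^s$ is at least $\alpha(1-\phi_s(B))/2$. Moreover, $1-\phi_s(B)\in[0,2]$, and its average over $s$ is at least $1-N^{-1/2}\ge0.4$. The regret averaged over $s$ is therefore at least
$$\tfrac12\alpha T\,(0.4-2\cdot0.1)=\alpha T/10 .\qquad∎$$
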